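# Logarithmic mixing of Kolmogorov-Gamma Gibbs samplers for continuous proportional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Dahl, Ovaskainen and Dunson proved that their Gibbs samplers for cobin and micobin regression are uniformly ergodic when the integer dispersion parameters are capped at a finite level $L$. With $n$ observations, their proof gives a mixing time bound larger than $\exp(nL^2/4)$. For the cobin sampler with unknown dispersion, we prove nonasymptotic bounds that need no cap and hold from every starting point. For regular data in fixed dimension, whether or not the model is correct, the mixing time has exact order $\log n$. We also obtain a dimension-free spectral gap for growing designs, and the exact order $1/n$ of the gap for boundary-concentrated data. For the micobin sampler, we determine when the uncapped posterior is proper. In that case the spectral gap is bounded below uniformly in $L$, and the mixing time has exact order $\log L$. Without the cap, this sampler is geometrically but not uniformly ergodic.

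*Keywords: Data augmentation; Drift condition; Markov chain Monte Carlo; Poincaré inequality; Uniform ergodicity.*

## 1 Introduction

Continuous responses in the unit interval are common in ecology, economics and medicine. Lee et al. (2025) introduced continuous binomial (cobin) regression and its dispersion mixture (micobin) as robust alternatives to beta regression. Their Kolmogorov-Gamma augmentation yields a blocked Gibbs sampler for each model, and their Theorem 3 states that both samplers are uniformly ergodic.

That guarantee has two limitations. First, it requires a finite cap $L$ on the dispersion parameters, although neither model has one. Second, the proof, which adapts Choi and Hobert (2013), produces a minorization constant below $\exp(-nL^2/4)$. At the values $n=949$ and $L=70$ used in their application, this is below $\exp(-10^6)$. Brown and Khare (2026) strengthened the mode of convergence to cover test functions of quadratic growth. Their argument also rests on minorization; in the parallel Pólya-Gamma case its constant is a product of $n$ factors smaller than one.

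Polynomial bounds are available for binary regression. Lee and Zhang (2024) treat probit and logit samplers, and Ascolani and Zanella (2025) treat probit samplers. For design $X$ and prior covariance $\Sigma$, these bounds grow at least linearly in $\|X\Sigma X^\top\|$, which is typically of order $n$, and they depend on the initial distribution. In fixed dimension, Qin and Hobert (2019) bound the probit convergence rate as $n\to\infty$, and Ascolani and Zanella (2024) obtain bounded warm-start mixing times for hierarchical models. Uniform ergodicity asks for control from every start. Here the dispersion is also unknown, so the posterior need not be log-concave.

We address both limitations. Theorem 1 bounds the spectral gap and the worst-start mixing time of the cobin sampler by a few summaries of the maximum likelihood fit. The cap does not appear, and $n$ and $\|X\Sigma X^\top\|$ enter only through a logarithm. Theorem 2 determines the order of the micobin mixing time in $L$ and settles the case $L=\infty$. Proposition 1 shows that neither sampler mixes in polynomial time for all data and priors.

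Section 2 recalls the samplers, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Cobin and micobin Gibbs samplers

### 2.1 Models

Let $B(\eta)=\log\{(e^\eta-1)/\eta\}$. For a positive integer $l$, the cobin density is
$$p(y;\eta,l)=h(y,l)\exp[l\{\eta y-B(\eta)\}],\qquad 0\le y\le 1,$$
where $h(\cdot,l)$ is the density of the average of $l$ independent uniform variables on $[0,1]$. Its mean is $B'(\eta)$ and its variance is $B''(\eta)/l$. For $l\ge2$ it vanishes at $0$ and $1$.

Let $X\neq 0$ be an $n\times p$ matrix with rows $x_i^\top$, and write $\eta_i=x_i^\top\beta$. The prior is $\beta\sim N_p(0,\Sigma)$, and we set $\Omega=\Sigma^{-1}$ and $Q(\beta)=\beta^\top\Omega\beta/2$. The responses are independent with densities $p(y_i;\eta_i,\lambda_i)$.

- In *cobin regression*, all $\lambda_i$ equal one parameter $\lambda$, which has a proper prior $p_\lambda$.
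- In *micobin regression*, $\psi\sim\mathrm{Beta}(a,b)$. Given $\psi$, the $\lambda_i$ are independent with $\mathrm{pr}(\lambda_i=l\mid\psi)=l\psi^2(1-\psi)^{l-1}$.

For $L\in\{1,2,\dots,\infty\}$, the target $\Pi$ is the posterior restricted to $\max_i\lambda_i\le L$ and normalized. We write $\pi$ for its marginal and conditional densities.

### 2.2 Blocked Gibbs samplers

The Kolmogorov-Gamma law $\mathrm{KG}(l,\eta)$ is that of $\sum_{j\ge1}\epsilon_j/(2\pi^2j^2+\eta^2/2)$, where the $\epsilon_j$ are independent $\mathrm{Gamma}(l,1)$ variables. By Theorem 2 of Lee et al. (2025), its density with respect to $\mathrm{KG}(l,0)$ is
$$\exp[l\{B(\eta)-\eta/2\}-\kappa\eta^2/2].\tag{1}$$

Put $\theta=\beta$ for cobin and $\theta=(\beta,\psi)$ for micobin. One iteration of their Algorithms 1 and 2 is as follows.

1. Draw $\lambda$, or $(\lambda_1,\dots,\lambda_n)$, from its conditional law under $\Pi$ given $\theta$.
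2. Draw $\kappa_i\sim\mathrm{KG}(\lambda_i,\eta_i)$ independently.
3. Draw $\beta\sim N_p\{A^{-1}\sum_i\lambda_i(y_i-\frac12)x_i,\ A^{-1}\}$, where $A=\Omega+\sum_i\kappa_ix_ix_i^\top$.
4. For micobin, draw $\psi\sim\mathrm{Beta}(a',b')$, where $a'=a+2n$ and $b'=b+\sum_i(\lambda_i-1)$.

This is a two-block Gibbs sampler with latent block $z=(\lambda,\kappa)$. The kernel $P$ of the $\theta$-chain is reversible and positive semidefinite. Define
$$\mathrm{gap}(P)=\inf_f\frac{E\,\mathrm{var}\{f(\theta)\mid z\}}{\mathrm{var}_\Pi(f)},\qquad t_{\rm mix}=\min\Big\{k:\sup_\theta\|P^k(\theta,\cdot)-\Pi\|_{\rm TV}\le\tfrac14\Big\}.$$
Uniform ergodicity is equivalent to $t_{\rm mix}<\infty$. After $jt_{\rm mix}$ iterations the distance is at most $2^{-j}$ from every start. The joint chain $(z,\theta)$ needs at most one further iteration.

## 3 Convergence under Kolmogorov-Gamma augmentation

### 3.1 Cobin regression with unknown dispersion

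Let $\hat\beta$ minimize $U(\beta)=\sum_i\{B(\eta_i)-y_i\eta_i\}$. We assume that this maximum likelihood estimate exists, which is automatic when $y\in(0,1)^n$. Put $\hat\eta=X\hat\beta$ and $u=U-U(\hat\beta)$. Let $H\le 1$ be the maximum leverage, that is, the largest diagonal entry of the orthogonal projection onto the column space of $X$. Define
$$R=4+\max_i|\hat\eta_i|,\qquad d=p+Q(\hat\beta),\qquad s=\|X\Sigma X^\top\|.$$

Two further numbers describe the dispersion. Let $q_0(l)=\mathrm{pr}(\lambda=l\mid\hat\beta)$ and $q_t(l)\propto q_0(l)e^{-lt}$, so that step 1 draws from $q_{u(\beta)}$. Set
$$\Lambda=\Big\{\sum_l l^2q_0(l)\Big\}^{1/2},\qquad \alpha=\sum_l\min\{q_0(l),q_{2d}(l)\}.$$
Thus $\alpha$ is close to one when a loss of fit of order $d$ barely changes the law of $\lambda$. Since $q_{2d}(l)\ge q_0(l)e^{-2d(l-1)}$, Jensen's inequality gives
$$\alpha\ge e^{-2d(\Lambda-1)}.\tag{2}$$
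By Lemma S.1(iii), $\Lambda$ is finite even for $L=\infty$, for every proper $p_\lambda$, as soon as one residual $y_i-B'(\hat\eta_i)$ is nonzero.

**Theorem 1.** *Let $L\le\infty$ and $\Lambda<\infty$. The cobin sampler is uniformly ergodic, and*
$$\mathrm{gap}(P)\ge\frac{\alpha}{32R(1+Hd)},\tag{3}$$
$$t_{\rm mix}\le C\Lambda R\Big[\log\{n(2+s)\}+\frac{R(1+Hd)}{\alpha}\,d\log(\Lambda Rp)\Big],\tag{4}$$
*where $C$ is a universal constant. Inequality (3) also holds under the flat prior $\Omega=0$ if $X$ has full column rank.*

In the next result $p_\lambda$ is fixed. The cap may be infinite or may vary arbitrarily with $n$.

**Corollary 1.**

*(i) Fix $p$ and $\Sigma$, and let $y\in(0,1)^n$. Suppose that, as $n\to\infty$, the $x_i$ and $\hat\beta$ stay bounded and $n^{-1}\sum_i\{y_i-B'(\hat\eta_i)\}^2$ stays bounded away from zero. Then $1/\mathrm{gap}(P)=O(1)$ and $t_{\rm mix}=O(\log n)$. If the smallest eigenvalue of $n^{-1}\sum_i\hat\eta_i^2x_ix_i^\top$ also stays bounded away from zero, then*
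$$t_{\rm mix}=\Theta(\log n).$$

*(ii) Let $p$ grow with $n$, and let the data follow the cobin model with coefficients $\beta^*$ and a fixed $\lambda^*\le L$ with $p_\lambda(\lambda^*)>0$. Suppose that $X$ has full column rank, $\|X\beta^*\|_\infty=O(1)$, $Hp\to0$, $Q(\hat\beta)=O_P(p)$ and $s\le n^{O(1)}$. Then $1/\mathrm{gap}(P)=O_P(1)$ and $t_{\rm mix}=O_P\{\log n+p\log(2p)\}$.*

Part (i) does not assume that the model is correct. Take independent, identically distributed pairs $(x_i,Y_i)$ with $x$ bounded, $E(xx^\top)$ nonsingular, and $Y\in(0,1)$ not a function of $x$. Then $\hat\beta$ converges almost surely to the minimizer $\beta_\infty$ of the strictly convex, coercive function $E\{B(x^\top\beta)-Yx^\top\beta\}$. The first set of conditions follows, and the last holds if $x^\top\beta_\infty\ne0$ almost surely. Part (ii) allows $p=o(n^{1/2})$ when $H=O(p/n)$.

In their Section S.7, Lee et al. (2025) use simulations and a step-size argument to show that mixing deteriorates when the data concentrate at the boundary. They do not derive a convergence rate. Its order is as follows.

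**Corollary 2.** *Consider the intercept-only model with a flat prior, known $\lambda$, $n\ge2$ and $\sum_iy_i=1$. There are universal constants $c,C>0$ such that $c/n\le\mathrm{gap}(P)\le C/n$ for every $\lambda$.*

Here $R$ is of order $n$, so the dependence of (3) on $R$ is optimal.

### 3.2 Micobin regression and the role of the cap

Let $I=\{i:0<y_i<1\}$. Call $S\subseteq I$ *fittable* if some $\beta$ satisfies $B'(x_i^\top\beta)=y_i$ for all $i\in S$. Writing $X_S$ for the corresponding rows, put
$$M=\max_{S\ \mathrm{fittable}}\{5|S|-\mathrm{rank}(X_S)\}.$$
We exclude a degenerate case by assuming that $x_i\neq0$ for some $i\in I$. Then $M\ge4$.

**Theorem 2.** *The micobin posterior with $L=\infty$ is proper if and only if*
$$2a+4n>M.\tag{5}$$
*Under (5), there are constants $c,C>0$, depending on the data and priors but not on $L$, with the following properties.*

*(i) For every $L\le\infty$, $\mathrm{gap}(P)\ge c$. Moreover $\|P^k(\theta,\cdot)-\Pi\|_{\rm TV}\le V(\theta)e^{-ck}$ for every $\theta$ and $k$, where $V$ is finite and does not depend on $L$.*

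*(ii) For every finite $L$,*
$$c\log(2L)\le t_{\rm mix}\le C\log(2L).$$

*(iii) For $L=\infty$, the sampler is not uniformly ergodic. Started at $(\beta,\psi)$, it is within total variation distance $1/4$ of $\Pi$ after $C\log(2/\psi)$ iterations, whatever the value of $\beta$.*

Condition (5) holds whenever at most four fifths of the observations can be fitted exactly. For every design, it also holds for Lebesgue-almost every $y$, since fittable sets then have linearly independent rows and $M\le4n$. Exact fits are a known source of impropriety in Student regression (Fernández and Steel, 1999).

### 3.3 Limits of rapid mixing

**Proposition 1.**

*(i) There are cobin problems with $p=d=n$, $R=4$ and $\Lambda\le2$ for which $\mathrm{gap}(P)\le Ce^{-cn}$.*

*(ii) There are a constant $L_0$ and micobin problems with $p=2$, bounded covariates, fixed priors and $n\to\infty$ that satisfy (5) and have $\mathrm{gap}(P)\le Ce^{-cn}$ for all $L_0\le L\le\infty$.*

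Hence the factor $\alpha$ cannot be dropped from Theorem 1, and the constants in Theorem 2 cannot be polynomial in $n$ for all data.

## 4 Discussion

The cap plays different roles in the two samplers. The cobin sampler does not need it. For the micobin sampler, the cap is what makes convergence uniform, but removing it costs only a burn-in that is logarithmic in the reciprocal of the initial $\psi$.

Our proofs also show that the one-step expectation of $\|\beta\|^2$ is bounded uniformly over the start. By the argument in Theorem 2.1 of Brown and Khare (2026), one extra iteration therefore transfers our mixing bounds to their weighted norm.

We do not claim that the dependence of (4) on $p$ is optimal. The dependence of the micobin mixing time on $n$ for well-specified data remains open, as does the treatment of random effects with unknown covariance.

---

# Appendices

Section S.1 contains three lemmas, and Section S.2 proves the results of Section 3. Constants $c,C>0$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

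## S.1 Technical lemmas

Let $m(\eta)$ and $v(\eta)$ be the mean and variance of $\mathrm{KG}(1,\eta)$. Those of $\mathrm{KG}(l,\eta)$ are $lm(\eta)$ and $lv(\eta)$.

**Lemma S.1.**

*(i) $\eta m(\eta)=B'(\eta)-\frac12$, $\ m'(\eta)=-\eta v(\eta)$, and $\eta^2v(\eta)=m(\eta)-B''(\eta)$.*

*(ii) $(4+|\eta|)^{-2}\le B''(\eta)\le m(\eta)\le\min\{1/12,(4+|\eta|)^{-1}\}$, and*
$$\frac{B'(\eta)-B'(\eta_0)}{\eta-\eta_0}\ge\frac1{(4+|\eta|)(4+|\eta_0|)}.$$

*(iii) Let $y=B'(\vartheta)\in(0,1)$ and $D(y,\eta)=B(\eta)-B(\vartheta)-y(\eta-\vartheta)$. Then $D(y,\eta)\ge6\{y-B'(\eta)\}^2$, and*
$$p(y;\eta,l)=a_l(y)e^{-lD(y,\eta)},\qquad\text{where}\quad \tfrac18\le a_l(y)\{B''(\vartheta)/l\}^{1/2}\le1.$$

*Proof.* Part (i) follows by differentiating integrals of (1) in $\eta$.

For (ii), the series gives $m\le m(0)=1/12$, and (i) gives $|\eta|m\le1/2$ and $B''\le m$. This proves the upper bounds. Since $2\cosh\eta-2\ge\eta^2+\eta^4/12$,
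$$B''(\eta)=\frac1{\eta^2}-\frac1{2\cosh\eta-2}\ge\frac1{12+\eta^2}\ge\frac1{(4+|\eta|)^2}.$$
The divided difference is therefore at least $\int_0^1\{(1-t)(4+|\eta_0|)+t(4+|\eta|)\}^{-2}dt$, which equals the stated bound.

In (iii), the bound on $D$ follows from $0\le B''\le1/12$. Also $a_l(y)=p(y;\vartheta,l)$ is the value of a log-concave density at its mean. For a log-concave density with unit variance, this value lies in $[1/8,1]$ (Lovász and Vempala, 2007, Lemma 5.5). ∎

The next lemma is a Cramér–Rao argument. Related criteria appear in Srinivasan (2025) and Kumar et al. (2026), and the idea is also described in *A direct approach to transferring Poincaré inequalities from diffusions to Markov chains* (arXiv:2612.42881). In our applications, $z\mid\theta$ is a smoothly parametrized exponential family with interior natural parameter, so we may differentiate under the integral.

**Lemma S.2.** *Suppose that the Fisher information of $z\mid\theta$ is at most a positive definite matrix $G(\theta)$. Suppose also that $\mathrm{var}_\Pi(f)\le C_0\int\nabla f^\top G^{-1}\nabla f\,d\Pi$ for all bounded $C^1$ functions $f$. Then $\mathrm{gap}(P)\ge1/(1+C_0)$.*

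*Proof.* For bounded $g(z)$, let $f(\theta)=E(g\mid\theta)$. Then $\nabla f$ is the conditional covariance of $g$ with the score, so Cauchy–Schwarz gives $\nabla f^\top G^{-1}\nabla f\le\mathrm{var}(g\mid\theta)$. Hence $\mathrm{var}(f)\le C_0\{\mathrm{var}(g)-\mathrm{var}(f)\}$, and the squared maximal correlation of $\theta$ and $z$ is at most $C_0/(1+C_0)$. The gap of either marginal chain of a two-block Gibbs sampler is one minus this squared correlation (Liu et al., 1994). ∎

**Lemma S.3.** *If $k\ge\{4\,\mathrm{KL}(\nu\|\Pi)+6\}/\mathrm{gap}(P)$, then $\|\nu P^k-\Pi\|_{\rm TV}\le1/4$.*

*Proof.* Let $f=d\nu/d\Pi$ and $t=8\{\mathrm{KL}(\nu\|\Pi)+1\}$. Since $\int(\log f)_+d\nu\le t/8$, we have $\nu(f>e^t)\le1/8$. Conditioned on $\{f\le e^t\}$, the measure $\nu$ has density at most $2e^t$. Contraction in $L^2(\Pi)$ bounds the distance by $1/8+\frac12(2e^t)^{1/2}e^{-k\,\mathrm{gap}(P)}\le1/4$. ∎

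## S.2 Proofs

### S.2.1 Proof of Theorem 1

Write $\Delta=\beta-\hat\beta$, $\delta=X\Delta$ and $K=Q(\hat\beta)$, so that $d=p+K$. For real $l\ge1$, define
$$F_l=lu+Q,\qquad G_l(\beta)=\Omega+l\sum_im(\eta_i)x_ix_i^\top,\qquad T_l(\beta)=l\Delta^\top\nabla u(\beta)+Q(\Delta)+Q(\beta).$$
The law of $\beta$ given $\lambda=l$ is $\Pi_l\propto e^{-F_l}$. Let $P_l$ be the kernel of steps 2 and 3 with $\lambda=l$.

Since $\nabla u(\hat\beta)=0$, Lemma S.1(ii) gives
$$\Delta^\top\nabla u=\sum_i\delta_i\{B'(\eta_i)-B'(\hat\eta_i)\}\ge\sum_i\frac{\delta_i^2}{(4+|\hat\eta_i|)(4+|\eta_i|)}\ge\frac{\|\delta\|^2}{R(R+\|\delta\|_\infty)}.\tag{S.1}$$
We use four facts about $T_l$:
$$\Delta^\top\nabla F_l=T_l-K,\qquad T_l\ge u+Q,\qquad \Delta^\top G_l\Delta\le RT_l,\qquad T_l\ge\frac{\|\delta\|_\infty/R-1}{H}.\tag{S.2}$$
The first follows by expanding $Q(\beta-\Delta)$, and the second from convexity of $u$. The third follows from the middle bound in (S.1) and $m(\eta)\le1/(4+|\eta|)$. The fourth follows from (S.1), $\|\delta\|_\infty^2\le H\|\delta\|^2$ and $t^2/(1+t)\ge t-1$.

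**Step 1: known dispersion.** We combine a Lyapunov inequality with a local Poincaré inequality, in the manner of Bakry et al. (2008). Let $f$ be bounded and $C^1$, with $\mathcal E(f)=\int\nabla f^\top G_l^{-1}\nabla f\,d\Pi_l<\infty$. As $\Pi_l$ has exponential tails, the divergence of $f^2e^{-F_l}\Delta$ integrates to zero. Thus
$$\int f^2(T_l-d)\,d\Pi_l=2\int f\,\Delta^\top\nabla f\,d\Pi_l\le\frac12\int f^2T_l\,d\Pi_l+2R\,\mathcal E(f),$$
where the inequality uses the third fact in (S.2). Taking $f=1$ in the equality, and rearranging the inequality, we obtain
$$\int T_l\,d\Pi_l=d,\qquad \int f^2T_l\,d\Pi_l\le2d\int f^2d\Pi_l+4R\,\mathcal E(f).\tag{S.3}$$

Let $\mathcal C=\{\beta:\|\delta\|_\infty\le R(1+4Hd)\}$, which is convex. Outside $\mathcal C$ we have $T_l\ge4d\ge4$, so
$$\int_{\mathcal C^c}f^2d\Pi_l\le\frac12\int f^2d\Pi_l+R\,\mathcal E(f).\tag{S.4}$$
On $\mathcal C$, the bound $m(\eta)\le(4+|\eta|)B''(\eta)$ gives $G_l\preceq R(2+4Hd)\nabla^2F_l$.

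The inequality of Brascamp and Lieb (1976) states that $\mathrm{var}(f)\le E\{\nabla f^\top(\nabla^2F)^{-1}\nabla f\}$ under a density proportional to $e^{-F}$ on a convex set, provided $\nabla^2F\succ0$. Subtract a constant from $f$ so that $\int_{\mathcal C}f\,d\Pi_l=0$. Then $\int_{\mathcal C}f^2d\Pi_l\le R(2+4Hd)\mathcal E(f)$. Adding (S.4) yields
$$\mathrm{var}_{\Pi_l}(f)\le R(6+8Hd)\,\mathcal E(f).$$
By (1), the Fisher information of $\kappa\mid\beta$ is $l\sum_i\eta_i^2v(\eta_i)x_ix_i^\top\preceq G_l$. Lemma S.2 gives
$$\mathrm{gap}(P_l)\ge g_0:=\{8R(1+Hd)\}^{-1}\quad\text{for every }l.$$

**Step 2: unknown dispersion.** We use the comparison for hybrid samplers (Andrieu et al., 2018; Qin et al., 2023). Conditioning on $\lambda$ and applying Step 1,
$$E\,\mathrm{var}(f\mid\lambda,\kappa)\ge g_0\,E\,\mathrm{var}(f\mid\lambda)\ge g_0g_1\,\mathrm{var}_\Pi(f),$$
where $g_1$ is the gap of the ideal sampler that alternates between $\lambda\mid\beta$ and $\beta\mid\lambda$.

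By (S.2), (S.3) and Markov's inequality, $\Pi_l(u\le2d)\ge1/2$ for every $l$. The map $t\mapsto\log q_t(l')$ is concave, so on $[0,2d]$ it is smallest at an endpoint. The ideal $\lambda$-chain therefore moves from any $l$ to $l'$ with probability at least
$$\tfrac12\min\{q_0(l'),q_{2d}(l')\}=\tfrac\alpha2\,\nu(l'),$$
where $\nu$ is a probability distribution. Its Dirichlet form at $g$ is at least
$$\frac\alpha4\sum_{l,l'}\pi(l)\nu(l')\{g(l)-g(l')\}^2\ge\frac\alpha4\mathrm{var}_\Pi(g).$$
Hence $g_1\ge\alpha/4$, which proves (3). So far we have used only $\Omega\succeq0$ and $X^\top X+\Omega\succ0$, so the flat prior is covered.

**Step 3: a drift condition from relative entropy.** The marginal posterior of $\beta$ is proportional to $e^{-F}$, where
$$F=-\log\sum_lq_0(l)e^{-lu}+Q,\qquad u+Q\le F\le\Lambda(u+Q).$$
Put $\gamma=1/(4\Lambda R)$, $Z_t=\int e^{-tF}d\beta$ and $G_*=X^\top X+\Omega$.

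Fix $\beta$, and let $E$ denote expectation over $z\mid\beta$. The family $q_t$ is stochastically decreasing in $t$, so $E\lambda^2\le\Lambda^2$ and $\bar\lambda:=E\lambda\in[1,\Lambda]$. Let $g=A\beta-\lambda X^\top(y-\frac12)$. The data processing inequality and Bayes' formula give
$$\mathrm{KL}\{P(\beta,\cdot)\|\Pi\}\le E\log\frac{\pi(\beta\mid z)}{\pi(\beta)}=F(\beta)+\log Z_1+\tfrac12E\log\det\frac A{2\pi}-\tfrac12E(g^\top A^{-1}g).$$
By Lemma S.1, $EA=G_{\bar\lambda}\preceq\Lambda G_*$ and $Eg=\nabla F_{\bar\lambda}$. Also $\frac12g^\top A^{-1}g\ge\Delta^\top g/R-\Delta^\top A\Delta/(2R^2)$. Taking expectations and using (S.2),
$$\tfrac12E(g^\top A^{-1}g)\ge\frac{T_{\bar\lambda}}{2R}-\frac KR\ge2\gamma F(\beta)-K.$$
Concavity of $\log\det$ now gives
$$\mathrm{KL}\{P(\beta,\cdot)\|\Pi\}\le(1-2\gamma)F(\beta)+K+\log Z_1+\tfrac12\log\det\frac{\Lambda G_*}{2\pi}.\tag{S.5}$$

Next we bound $Z_\gamma$. Convexity and (S.1), applied at $\hat\beta+\Delta/2$, give
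$$u(\beta)\ge\tfrac12\Delta^\top\nabla u(\hat\beta+\Delta/2)\ge\frac{\|\delta\|}{2R}-1.$$
The triangle inequality and $t\le(t^2+1)/2$ give $Q(\beta)\ge(\Delta^\top\Omega\Delta)^{1/2}-K-1$. Hence $F\ge\|G_*^{1/2}\Delta\|/(2R)-K-2$. Using $\|w\|\ge\|w\|_1/\sqrt p$, we find $Z_\gamma\le e^{K+2}(\det G_*)^{-1/2}(4R\sqrt p/\gamma)^p$. Therefore
$$K+\log Z_\gamma+\tfrac12\log\det\frac{\Lambda G_*}{2\pi}\le\Gamma:=2K+2+p\log\frac{2R\sqrt{p\Lambda}}\gamma.$$

The Gibbs variational inequality states that $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\Pi)+\log\int e^\phi d\Pi$. Apply it with $\nu=P(\beta,\cdot)$ and $\phi=(1-\gamma)F$, for which $\int e^\phi d\Pi=Z_\gamma/Z_1$. With (S.5), this gives $(1-\gamma)PF\le(1-2\gamma)F+\Gamma$. Since also $Z_1\le Z_\gamma$, we conclude that
$$PF\le(1-\gamma)F+2\Gamma,\qquad \mathrm{KL}\{P(\beta,\cdot)\|\Pi\}\le F(\beta)+\Gamma.\tag{S.6}$$

**Step 4: an arbitrary start.** Since $B''\le1/12$, we have $u\le\|\delta\|^2/24\le s(Q+K)$, so $F\le(1+\Lambda s)(Q+K)$. Since $A\succeq\Omega$ and $\|y-\frac12\|^2\le n/4$, step 3 of the sampler gives $PQ\le p/2+\Lambda^2ns/8$. Thus
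$$\sup_\beta PF(\beta)\le N_0:=(1+\Lambda s)(d+\Lambda^2ns).$$
Let $k_0=1+\lceil\gamma^{-1}\log N_0\rceil$. Iterating (S.6) gives $P^{k_0}F\le1+2\Gamma/\gamma$. By (S.6) and convexity of relative entropy, $\mathrm{KL}\{P^{k_0+1}(\beta,\cdot)\|\Pi\}\le4\Gamma/\gamma$ for every $\beta$. Lemma S.3 yields
$$t_{\rm mix}\le k_0+2+\frac{16\Gamma/\gamma+6}{\mathrm{gap}(P)}.$$
Finally, $\Gamma\le Cd\log(\Lambda Rp)$ and $\log N_0\le C\log\{\Lambda dn(2+s)\}$. Together with (3), this proves (4). ∎

### S.2.2 Proof of Corollary 1

**Upper bounds in (i).** Let the mean squared residual be at least $c_0>0$, and let $l_0$ be the smallest support point of $p_\lambda$. By Lemma S.1(iii), there is a constant $l_1$ such that
$$q_0(l)\le\frac{q_0(l)}{q_0(l_0)}\le\frac{\{8\sqrt l\,e^{-6c_0(l-l_0)}\}^n}{p_\lambda(l_0)}\le e^{-c_0ln}\qquad(l\ge l_1).\tag{S.7}$$
So $\Lambda=O(1)$, uniformly in $L$. Also $R$ and $d$ are bounded, $s=O(n)$, and $1/\alpha=O(1)$ by (2). Theorem 1 gives both upper bounds.

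**Lower bound in (i).** The eigenvalue condition implies $X^\top X\succeq cnI_p$. Hence $u\ge cn\min(\|\Delta\|^2,1)$. By (S.3), $E_\Pi u\le d$, so $\Pi(\|\Delta\|\ge n^{-1/3})\to0$.

Start the chain with $\|\Delta_0\|=n^{-1/4}$. Then $F(\beta_0)\le C\sqrt n$, and (S.6) gives $EF(\beta_k)\le C\sqrt n$ for all $k$. For any fixed $r>0$, it follows that $\mathrm{pr}(\|\Delta_k\|>r)=O(n^{-1/2})$, uniformly in $k$.

Consider one transition from $\Delta$ to $\Delta'$. The likelihood equations read $X^\top(y-\frac12)=\sum_i\hat\eta_im(\hat\eta_i)x_i$. With $\zeta$ standard normal,
$$A\Delta'=\sum_i\hat\eta_i\{\lambda m(\hat\eta_i)-\kappa_i\}x_i-\Omega\hat\beta+A^{1/2}\zeta=\lambda\{J(\beta)+e\}.$$
Here $J(\beta)=\sum_i\hat\eta_i\{m(\hat\eta_i)-m(\eta_i)\}x_i$, and the remainder satisfies $E(\|e\|^2\mid\beta)\le Cn$.

By Lemma S.1(i), $J(\beta)=\sum_i\hat\eta_i^2v(\hat\eta_i)x_ix_i^\top\Delta+O(n\|\Delta\|^2)$. So $\|J(\beta)\|\ge cn\|\Delta\|$ whenever $\|\Delta\|\le r$, for a small fixed $r$. By Chebyshev's inequality, $\|e\|\le n^{5/8}$ and $\|A\|\le C\lambda n$, except with conditional probability $O(n^{-1/4})$. On that event, for large $n$,
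$$n^{-1/3}\le\|\Delta\|\le r\quad\text{implies}\quad\|\Delta'\|\ge c\|\Delta\|.$$
For a small $c'>0$, a union bound shows that $\|\Delta_k\|\ge n^{-1/3}$ for all $k\le c'\log n$ with probability tending to one. Hence $t_{\rm mix}\ge c'\log n$ for large $n$.

**Part (ii).** Let $e$ be the projection of $y-B'(X\beta^*)$ onto the column space of $X$, so that $E\|e\|^2\le p/12$. Put $R_*=4+\|X\beta^*\|_\infty$ and evaluate $\Delta$ and $\delta$ at $\beta^*$. The middle bound in (S.1) gives
$$\frac{\|\delta\|^2}{R_*(R_*+\sqrt H\|\delta\|)}\le\Delta^\top\nabla u(\beta^*)\le\|e\|\,\|\delta\|.$$
Since $\sqrt H\|e\|=o_P(1)$, it follows that $\|\delta\|=O_P(\sqrt p)$, $\|\delta\|_\infty=o_P(1)$ and $u(\beta^*)=O_P(p)$. In particular $R=O_P(1)$.

As $H\ge p/n$, we have $p=o(n)$. With probability tending to one, the mean squared residual is bounded away from zero at $\beta^*$, and hence also at $\hat\beta$. So (S.7) holds with probability tending to one, and $\Lambda=O_P(1)$.

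Fix $l<l_1$ with $l\ne\lambda^*$. The densities $p(\cdot;\eta,l)$ and $p(\cdot;\eta,\lambda^*)$ have different variances. By continuity, their Hellinger affinity is at most $1-c$ for $|\eta|\le R_*$. Markov's inequality shows that the likelihood ratio of $l$ to $\lambda^*$ at $\beta^*$ is at most $e^{-cn}$ with probability tending to one. Replacing $\beta^*$ by $\hat\beta$ multiplies this ratio by $e^{(l-\lambda^*)u(\beta^*)}=e^{o_P(n)}$.

Together with (S.7), this gives $1-q_0(\lambda^*)\le e^{-cn}$ with probability tending to one. As $d=o_P(n)$, also $q_{2d}(\lambda^*)\to1$, and so $\alpha\to1$ in probability. Since $Hd=o_P(1)$, Theorem 1 completes the proof. ∎

### S.2.3 Proof of Corollary 2

The kernel depends on $y$ only through $\sum_iy_i$, so take $y_i=1/n$. Then $B'(\hat\beta)=1/n$ and $\hat\beta\le0$. As $B'(-t)\le1/t$ for $t>0$, we get $R\le n+4$. Also $d=\alpha=1$ and $H=1/n$, so (3) gives the lower bound.

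For the upper bound, put $N=n\lambda\ge2$ and $\kappa_+=\sum_i\kappa_i$. Given $\beta$, the variable $\kappa_+$ has law $\mathrm{KG}(N,\beta)$. The test function $f(\beta)=\beta$ gives
$$\mathrm{gap}(P)\le E(1/\kappa_+)/\mathrm{var}_\Pi(\beta).$$

Integration by parts under $\Pi$ gives $EB'=1/n$, $\mathrm{var}(B')=EB''/N$ and $\mathrm{cov}(\beta,B')=1/N$. Hence $\mathrm{var}_\Pi(\beta)\ge1/(N\,EB'')$. Moreover,
$$B'(-t)^2-B''(-t)=\frac{\coth(t/2)-2/t}{e^t-1}\ge0\qquad(t\ne0).$$
So $EB''\le n^{-2}+EB''/N$, which gives $EB''\le2/n^2$ and $\mathrm{var}_\Pi(\beta)\ge n^2/(2N)$.

Let $\phi(x)=B(x)-x/2$, an even function. Lemma S.1(ii) gives $x\le4(4+x)\phi'(x)$ for $x\ge0$. Integrating the Laplace transform of $\kappa_+$,
$$E(1/\kappa_+\mid\beta)=\int_{|\beta|}^\infty xe^{-N\{\phi(x)-\phi(\beta)\}}dx\le\frac4N\,E(4+\xi),$$
where $\xi\ge|\beta|$ is such that $\phi(\xi)-\phi(\beta)$ is exponential with rate $N$. Since $\phi'\ge1/8$ on $[4,\infty)$, we have $E\xi\le|\beta|+12$. By (S.2) and (S.3), $E_\Pi|\beta-\hat\beta|\le2R$, so $E_\Pi|\beta|\le3R$. Therefore $\mathrm{gap}(P)\le8(16+3R)/n^2\le C/n$. ∎

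### S.2.4 Proof of Theorem 2

No constant in this subsection depends on $L$. After a linear change of variables, $\Sigma=I_p$. We use the coordinate $\tau=\log\{\psi/(1-\psi)\}$.

**Step 1: the posterior and the moments of $\lambda_i$.** If $i\notin I$, then $\lambda_i=1$. For $i\in I$, write $y_i=B'(\vartheta_i)$ and define
$$r_i(\beta)=x_i^\top\beta-\vartheta_i,\qquad \rho_i(\beta,\varepsilon)=\min\big[1,\max\{\varepsilon,L^{-1/2},|r_i(\beta)|\}\big].$$
By Lemma S.1(iii), $\mathrm{pr}(\lambda_i=l\mid\theta)\propto l\,a_l(y_i)e^{-(l-1)w_i}$. Here $a_l(y_i)\asymp\sqrt l$ and $w_i=D(y_i,\eta_i)-\log(1-\psi)$. Since $\min(1,w_i)\asymp\min(1,\psi+r_i^2)$, for each fixed $t\ge0$ we have
$$\sum_{l\le L}l^{t+1}a_l(y_i)e^{-(l-1)w_i}\asymp\min(L,1+1/w_i)^{t+5/2}\asymp\rho_i(\beta,\sqrt\psi)^{-2t-5}.\tag{S.8}$$
Consequently,
$$E(\lambda_i^t\mid\theta)\le C_t\,\rho_i(\beta,\sqrt\psi)^{-2t}\le C_t\min(L,1/\psi)^t.\tag{S.9}$$

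Let $F_0(\beta)=U(\beta)+\|\beta\|^2/2$, and note that $U$ is convex and Lipschitz. By (S.8), the unnormalized posterior density of $(\beta,\tau)$ satisfies
$$W_L(\beta,\tau)\asymp e^{-F_0(\beta)}\psi^{a'}(1-\psi)^b\prod_{i\in I}\rho_i(\beta,\sqrt\psi)^{-5}.\tag{S.10}$$
It is nondecreasing in $L$. For $\tau\ge-1$, it is comparable to $e^{-F_0(\beta)-b\tau}$.

Choose $S$ attaining $M$, and a point that fits $S$ exactly. For $\epsilon\le1/2$, the part of the unit ball around that point on which $|r_i|\le\sqrt\epsilon$ for all $i\in S$ has volume at least $c\epsilon^{\mathrm{rank}(X_S)/2}$. Hence
$$\int_{\{\epsilon/2<\psi\le\epsilon\}}W_L\ge c\,\epsilon^{a'-M/2}\qquad(1/L\le\epsilon\le1/2).\tag{S.11}$$
Summing over dyadic $\epsilon$ shows that $W_\infty$ is not integrable if $a'\le M/2$. From now on assume (5), that is, $a'>M/2$. Fix $\omega$ with $0<2\omega<a'-M/2$.

**Step 2: comparing two levels of $\tau$.** Given $\beta$, let $\xi$ have independent coordinates, with $\xi_j$ uniform on $[-1,0]$ if $\beta_j\ge0$ and uniform on $[0,1]$ otherwise. For $\tau\le t\le0$, put
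$$\varepsilon=e^{\tau/2},\qquad\varepsilon'=e^{t/2},\qquad\beta_t=\beta+(\varepsilon'-\varepsilon)\xi.$$
We claim that, for every measurable $g\ge0$,
$$\int W_L(\beta,\tau)\,E_\xi g(\beta_t)\,d\beta\le Ce^{-2\omega(t-\tau)}\int W_L(\beta',t)\,g(\beta')\,d\beta'.\tag{S.12}$$

The choice of signs gives $\|\beta_t\|^2\le\|\beta\|^2+p$, so $e^{-F_0(\beta)}\le Ce^{-F_0(\beta_t)}$. Also $|r_i(\beta_t)-r_i(\beta)|\le C\varepsilon'$, so $\rho_i(\beta,\varepsilon')\asymp\rho_i(\beta_t,\varepsilon')$. Use (S.10), noting that $\psi\asymp e^\tau$ for $\tau\le0$. Then bound the density of $\xi$ by the indicator of $[-1,1]^p$ and substitute $\beta'=\beta_t$. The claim reduces to showing that, uniformly in $\beta'$,
$$\int_{[-1,1]^p}\prod_{i\in I}\Big\{\frac{\rho_i(\beta,\varepsilon')}{\rho_i(\beta,\varepsilon)}\Big\}^5d\xi\le C(J+1)^n2^{JM},\tag{S.13}$$
where $\beta=\beta'-(\varepsilon'-\varepsilon)\xi$ and $J=\lfloor\log_2(\varepsilon'/\varepsilon)\rfloor$. Indeed, $e^{-a'(t-\tau)}(J+1)^n2^{JM}\le Ce^{-2\omega(t-\tau)}$.

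If $S$ is not fittable, then $(\vartheta_i)_{i\in S}$ has positive distance from the column space of $X_S$. There are finitely many sets, so there is $r_0\in(0,1]$ such that $\{i:|r_i(\beta)|\le r_0\}$ is fittable for every $\beta$. Define
$$\zeta_i=\min\big[1,\max\{\varepsilon,|r_i(\beta)|/r_0\}/\varepsilon'\big],\qquad k_i=\lfloor\log_2(1/\zeta_i)\rfloor\in\{0,\dots,J\}.$$
Then $\rho_i(\beta,\varepsilon)/\rho_i(\beta,\varepsilon')\ge r_0\zeta_i\ge r_02^{-k_i-1}$.

Split the cube into at most $(J+1)^n$ cells according to the vector $(k_i)$, and fix a nonempty cell. Put $S_j=\{i:k_i\ge j\}$ for $1\le j\le J$. On the cell, the integrand of (S.13) is at most $C2^{5\sum_j|S_j|}$.

If $k_i\ge1$, then $|r_i(\beta)|\le r_0\varepsilon'2^{-k_i}$, so every $S_j$ is fittable. In that case also $\varepsilon'-\varepsilon\ge\varepsilon'/2$, so $x_i^\top\xi$ lies in a fixed interval of length $4\cdot2^{-k_i}$. Choose a basis among the rows in $S_J$, and extend it successively to bases for $S_{J-1},\dots,S_1$. The $k_i$ of the chosen rows sum to $\sum_j\mathrm{rank}(X_{S_j})$. The cell therefore has volume at most $C2^{-\sum_j\mathrm{rank}(X_{S_j})}$, and it contributes at most $C2^{JM}$. This proves (S.13) and (S.12).

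Taking $g=1$ and $t=0$ gives $\int W_L(\beta,\tau)d\beta\le Ce^{2\omega\tau}$ for $\tau\le0$. So $W_\infty$ is integrable, which completes the propriety criterion. Since $W_1\le W_L\le W_\infty$, the normalizing constants are bounded above and below, and the posteriors are tight uniformly in $L$.

**Step 3: the spectral gap.** Write $|\nabla f|_\psi^2=\psi\|\nabla_\beta f\|^2+(\partial_\tau f)^2$. We first show that, for bounded $C^1$ functions $f$,
$$\mathrm{var}_\Pi(f)\le C\int|\nabla f|_\psi^2\,d\Pi.\tag{S.14}$$
On $\{\tau\ge-1\}$, we have $\psi\asymp1$, and $W_L$ is comparable to the product of a strongly log-concave density and an exponential density. Both factors satisfy a Poincaré inequality, and hence so does the product. After subtracting a constant from $f$,
$$\int_{\tau\ge-1}f^2W_L\le C\int|\nabla f|_\psi^2W_L.\tag{S.15}$$

For $\tau<-1$, follow the path $t\mapsto(\beta_t,t)$ from $(\beta,\tau)$ to a level chosen uniformly in $[-1,0]$. Along it, $\|d\beta_t/dt\|^2\le pe^t$. Cauchy–Schwarz with weight $e^{\omega(t-\tau)}$ gives
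$$f(\beta,\tau)^2\le2\int_{-1}^0f(\beta_t,t)^2dt+C\int_\tau^0e^{\omega(t-\tau)}|\nabla f|_\psi^2(\beta_t,t)\,dt.$$
Average over $\xi$, integrate against $W_L(\beta,\tau)$, and apply (S.12). Since $\int_{-\infty}^te^{-\omega(t-\tau)}d\tau=1/\omega$, we get
$$\int_{\tau<-1}f^2W_L\le C\int_{\tau\ge-1}f^2W_L+C\int|\nabla f|_\psi^2W_L.$$
With (S.15), this proves (S.14).

Up to centering, the scores of $z\mid\theta$ for $\tau$ and $\beta$ are $-\psi\sum_i\lambda_i$ and $\sum_i\{\lambda_i(y_i-\frac12)-\kappa_i\eta_i\}x_i$. The first has bounded variance by (S.9). For the second, Lemma S.1 gives
$$\mathrm{var}\{\lambda_i(y_i-\tfrac12)-\kappa_i\eta_i\mid\theta\}=\{y_i-B'(\eta_i)\}^2\mathrm{var}(\lambda_i\mid\theta)+\eta_i^2v(\eta_i)E(\lambda_i\mid\theta)\le C/\psi.$$
For $i\in I$, the last step uses (S.9) and $|y_i-B'(\eta_i)|\le\min(1,|r_i|)\le\rho_i$. So the Fisher information is at most $C\,\mathrm{diag}(\psi^{-1}I_p,1)$. Lemma S.2 and (S.14) give $\mathrm{gap}(P)\ge c$.

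**Step 4: upper bounds from a given start.** By (S.10), $-\log\pi(\beta,\tau)\le C(1+\|\beta\|^2+|\tau|)$. The normal and logit-beta conditional densities satisfy
$$\pi(\beta,\tau\mid z)\le C\Big(1+\sum_i\kappa_i\Big)^{p/2}\Big(\sum_i\lambda_i\Big)^{a'}.$$
Also $E(\kappa_i^t\mid\lambda_i,\theta)\le C_t\lambda_i^t$, because $\kappa_i$ is a sum of $\lambda_i$ variables, each stochastically smaller than $\mathrm{KG}(1,0)$. Data processing and (S.9) give
$$1+\chi^2\{P(\theta,\cdot)\|\Pi\}\le\frac{E\{\pi(\theta\mid z)\mid\theta\}}{\pi(\theta)}\le\exp\{C(1+\|\beta\|^2+|\tau|)\}.\tag{S.16}$$
With the spectral gap, this proves (i).

Let $(\beta',\tau')$ be the state after one iteration. We claim that, uniformly in $\theta$,
$$E\|\beta'\|^2\le C,\qquad E|\tau'|\le C\log\{2\min(L,1/\psi)\}.\tag{S.17}$$

The vector $\kappa_iA^{-1}x_i$ solves a weighted least squares problem. Its design is $X$ stacked on $I_p$, its weights are $(\kappa_1,\dots,\kappa_n,1,\dots,1)$, and its response is the $i$th unit vector. For any positive weights, such a solution lies in the convex hull of the solutions of the nonsingular $p\times p$ subsystems (Ben-Tal and Teboulle, 1990). It is therefore bounded uniformly in $\kappa$. As $A\succeq I_p$, we get $\|A^{-1}x_i\|\le C/(1+\kappa_i)$, and
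$$E\|\beta'\|^2\le p+C\sum_iE\frac{\lambda_i^2}{(1+\kappa_i)^2}.$$
If $i\notin I$ or $|r_i|>1$, then $E\lambda_i^2\le C$. Otherwise $\eta_i$ is bounded, and the first term of the defining series shows that $\kappa_i$ dominates $c$ times a $\mathrm{Gamma}(\lambda_i,1)$ variable. For $\lambda_i\ge3$, that variable has inverse second moment $1/\{(\lambda_i-1)(\lambda_i-2)\}$. In both cases the summand is bounded, which proves the first part of (S.17).

Given $z$, we have $Ee^{-\tau'}=b'/(a'-1)$. Jensen's inequality and (S.9) give $E(\tau')_-\le\log\{1+C\min(L,1/\psi)\}$. The new value of $\psi$ is stochastically smaller than $\mathrm{Beta}(a',b)$, so $E(\tau')_+\le C$. This proves the second part.

Since $\mathrm{KL}\le\log(1+\chi^2)$ and relative entropy is convex, (S.16) and (S.17) give
$$\mathrm{KL}\{P^2(\theta,\cdot)\|\Pi\}\le C\log\{2\min(L,1/\psi)\}.$$
Lemma S.3 yields the upper bounds in (ii) and (iii).

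**Step 5: the lower bound.** Let $\phi(\theta)=\psi^{-(a'-1)}$. The negative moment of order $a'-1$ of $\mathrm{Beta}(a',b')$ is at most $C(\sum_i\lambda_i)^{a'-1}$. By (S.9), $P\phi\le C\phi$.

By tightness, there is $c_0>0$ such that $\mathcal B=\{\psi\ge c_0\}$ has $\Pi(\mathcal B)\ge3/4$ for all $L$. Let $\mathcal A=\{\psi\le\epsilon\}$, where $\epsilon>0$ and $1/L\le\epsilon\le1/2$. For $\theta\in\mathcal B$, Markov's inequality gives $P^k(\theta,\mathcal A)\le C^{k+1}\epsilon^{a'-1}$. Reversibility, (S.11) and $M\ge4$ now give
$$\inf_{\theta\in\mathcal A}P^k(\theta,\mathcal B)\le\frac1{\Pi(\mathcal A)}\int_{\mathcal B}P^k(\theta,\mathcal A)\,\Pi(d\theta)\le C^{k+1}\epsilon^{M/2-1}\le C^{k+1}\epsilon.$$
At $k=t_{\rm mix}$ the left side is at least $1/2$. Hence $t_{\rm mix}\ge c\log(1/\epsilon)-C$. For finite $L\ge2$, take $\epsilon=1/L$. Since $t_{\rm mix}\ge1$ for every $L$, the lower bound in (ii) follows. For $L=\infty$, letting $\epsilon\to0$ gives $t_{\rm mix}=\infty$. ∎

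### S.2.5 Proof of Proposition 1

**Part (i).** Take $X=\Sigma=I_n$, $y_i=1/2$ and $L=2$. Choose $p_\lambda$ so that both values of $\lambda$ have posterior probability $1/2$. Then $\hat\beta=0$, which gives the stated values of $d$ and $R$.

The laws $\Pi_1$ and $\Pi_2$ are $n$-fold products of two fixed, distinct distributions. By Hoeffding's inequality there is a set $\mathcal A$ with $\Pi_1(\mathcal A^c)\le e^{-cn}$ and $\Pi_2(\mathcal A)\le e^{-cn}$. For $f=1_{\mathcal A}$, we have $E\,\mathrm{var}(f\mid z)\le E\,\mathrm{var}(f\mid\lambda)\le e^{-cn}$, while $\mathrm{var}_\Pi(f)\to1/4$.

**Part (ii).** Let $\Sigma=I_2$ and $0<\epsilon\le1/2$. Form a block of ten observations:

- eight with $x=(1,0)^\top$, of which four have $y=B'(\epsilon)$ and four have $y=B'(-\epsilon)$;
- two with $x=(0,1)^\top$, having $y=B'(1)$ and $y=B'(-1)$.

Repeat the block $N$ times, so that $n=10N$. A fittable set has at most $5N$ members, so (5) holds.

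Let $\mathcal L(\beta,\psi)$ be the capped likelihood of one block. By (S.8),
$$\mathcal L(\beta,\psi)\asymp\psi^{20}\prod_{i=1}^{10}e^{-D(y_i,\eta_i)}\rho_i(\beta,\sqrt\psi)^{-5}.$$
The constants are uniform in $\epsilon$ and $L$, since all $\vartheta_i$ lie in $[-1,1]$.

If $\beta_2=0$, the last two $\rho_i$ equal one and the other eight are at least $\sqrt\psi$. Hence $\mathcal L\le C_1$ there, with $C_1$ free of $\epsilon$ and $L$. Now let $L\ge\epsilon^{-2}$. On the box $|\beta_1|\le\epsilon$, $|\beta_2-1|\le\epsilon$, $\epsilon^2/2\le\psi\le\epsilon^2$, every $\rho_i$ is at most $2\epsilon$, so $\mathcal L\ge c\epsilon^{-10}$. Fix $\epsilon$ so that this exceeds $2C_1$, and put $L_0=\lceil\epsilon^{-2}\rceil$.

The posterior is proportional to the prior times $\mathcal L^N$. So the marginal density $\pi_2$ of $\beta_2$ satisfies $\pi_2(0)\le C2^{-N}$.

Let $f$ be the indicator of $\{\beta_2>0\}$. By symmetry, $\mathrm{var}_\Pi(f)=1/4$. Given $z$, $\beta_2$ is normal with some mean $\mu$ and variance $\sigma^2\le1$, so
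$$\mathrm{var}(f\mid z)\le\tfrac12e^{-\mu^2/(2\sigma^2)}\le2\pi_2(0\mid z).$$
Averaging over $z$ gives $\mathrm{gap}(P)\le8\pi_2(0)\le C2^{-n/10}$. ∎
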